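# The Cost of Learning Accuracy-Fairness Tradeoffs in Hierarchical Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $K$ clients that classify i.i.d. tasks locally, at equal rates, and share a budget for uploading tasks to an exact server model. A local error is revealed only by an upload. Fairness depends on the errors that stay on the devices, so part of the budget must be spent on audits. We determine what this costs.**

**For any convex Lipschitz criterion of the clients' realized error rates, we give an algorithm that never exceeds the budget. With a fixed budget per task and at most $\sqrt{N/K}$ thresholds, its regret over $N$ tasks is bounded by an explicit *audit complexity*, up to logarithms and an additive $\tilde O(\sqrt{KN})$. The same complexity, evaluated at error rates in $[1/4,3/4]$, is a lower bound up to that additive term. The lower bound holds for every monotone, shift-equivariant criterion when the budget is small relative to the largest weight a client can receive.**

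**For a small fixed budget the bounds match for standard criteria, up to the same slack. The regret is $G^{1/3}N^{2/3}$ for the worst of $G$ equal groups and $\min\{\sqrt{\alpha KN},K^{1/3}N^{2/3}\}$ for exponential inequality aversion $\alpha$. It is $N^{2/3}+\min\{\sqrt{KN/\sigma},K^{1/3}N^{2/3}\}$ when the standard deviation of the error rates is penalized above $\sigma\le1/4$.**

***Index Terms*—Hierarchical inference, fairness, online learning, one-sided feedback, minimax regret**

## I. Introduction

In hierarchical inference, a device runs a small classifier and uses its confidence score to decide whether a larger model on a server should take over. When many devices share the uplink, these decisions also determine which users receive accurate answers.

Beytur, Aydin, de Veciana and Vikalo [1] study this system under a shared utilization constraint. Their Lyapunov-EXP4 algorithm learns thresholds that target total accuracy. Their simulations show that separate thresholds for groups of clients improve accuracy and reduce fairness, and they leave the fairness-performance tradeoff for future work. This raises a basic question: can the best policy for a given fairness criterion be learned, and how fast?

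Fairness changes what has to be learned. To maximize total accuracy, it suffices to know how many errors an offloading rule *removes*, and offloading reveals this. To treat clients fairly, one must also know how many errors *remain*. These lie among the confident tasks, which a good policy does not upload. Counting them requires audits, and audits draw on the budget that corrects errors.

We show that the resulting cost is governed by how much the criterion increases, on average, when the error rates are perturbed at random.

### A. Related Work

Online learning for hierarchical inference has been studied with a fixed offloading cost [2], a shared constraint [1], several layers [3], and congested reviewers [4], [5]. These works optimize an aggregate loss. Their feedback is a form of apple tasting [6].

The closest result on fairness is due to Bechavod et al. [7]. They require nearly equal false-positive rates for two populations in every round of an apple-tasting problem. They show that a slack of $T^{-\alpha}$ can force regret $T^{2\alpha}$ over $T$ rounds. The same tension between estimation and exploration drives our lower bound. We add a shared budget, treat general convex criteria, and determine the dependence on the number of clients.

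Agrawal and Devanur [8] optimize concave functions of an average outcome vector under knapsack constraints. They obtain square-root regret when that vector is observed. Our inner routine adapts their optimistic convex program. Approachability with partial monitoring [9], [10] allows unobserved outcomes and has worst-case rate $N^{-1/3}$ per round. It does not identify the rate of a given criterion or its sharp dependence on $K$.

Two tools in our proofs are classical: symmetrization [11], and the use of a wide Gaussian prior to control sequential sampling [12].

### B. Contributions

- We define the audit complexity of a criterion. Our algorithm, Audit-Mix, attains it for every convex Lipschitz criterion, up to logarithms and an additive term (Theorem 1). The bound depends on the instance, and the algorithm learns how often to audit each client.
- We give a simple way to prevent overfitting to audit noise. Each new policy is averaged with the previous one, and convexity transfers the noise to a point that is independent of it.
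- We prove a lower bound against all adaptive algorithms (Theorem 2). For monotone, shift-equivariant criteria and small enough budgets, it involves the same complexity, evaluated on a central cube of error rates (Theorem 3).
- We compute the rates of standard criteria (Section IV). For criteria with a corner, such as the worst client's error, square-root regret is impossible in general.

## II. System Model

There are $n$ slots. In each slot, each of $K$ clients receives one task, so there are $N=Kn$ tasks. A task has a confidence score $Z\in\mathbb R$, a local error indicator $Y\in\{0,1\}$ and an upload cost $X\in[0,1]$. These triples are i.i.d. over slots and independent across clients. Their laws are unknown and may differ between clients. No calibration or monotonicity of the score is assumed.

The controller sees $Z$. It sees $Y$ and $X$ only if it uploads the task, and then it pays $X$. As in [1], the server is always correct and feedback is immediate. An upload is an *offload* if the server's answer is used. It is an *audit* if the answer serves only for learning.

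Given a budget $\rho\in(0,1]$ per task, we require, on every sample path,
$$\text{cost of all uploads in the first } t \text{ slots}\ \le\ \rho Kt\qquad(t\le n).\tag{1}$$
This strengthens the long-run constraint of [1], where $\rho=\gamma/\lambda$.

**Definition 1 (Threshold Policy).** *Fix thresholds $\theta_1<\dots<\theta_M$ and let $\theta_0=-\infty$. A policy $\pi$ gives each client a distribution on $\{0,\dots,M\}$. In each slot the client draws $i$ and offloads if $Z<\theta_i$.*

Let $b_k$ be the local error probability of client $k$. Let $g_k(\pi)$ be the probability that its task is locally wrong and offloaded. The error vector of $\pi$ is $e(\pi)=b-g(\pi)$. Let $x(\pi)$ be the expected cost per task, averaged over clients. Both $e$ and $x$ are affine in $\pi$, so
$$\mathcal E=\{e(\pi):x(\pi)\le\rho\}\subseteq[0,1]^K$$
is compact and convex.

### A. Problem Formulation

**Definition 2 (Criterion).** *A criterion is a convex function $\Psi:\mathbb R^K\to\mathbb R$ that is 2-Lipschitz in the sup norm. It is shift-equivariant if $\Psi(e+t\mathbf 1)=\Psi(e)+t$ for all $e$ and $t$.*

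Shift-equivariance means that $\Psi$ is measured in units of error rate. Every nondecreasing, shift-equivariant convex function is 1-Lipschitz, and hence a criterion.

Let $F_k$ be the fraction of client $k$'s tasks that end with a wrong answer. The regret is
$$R_N=N\big(\mathbb E\,\Psi(F)-V\big),\qquad V=\min_{e\in\mathcal E}\Psi(e).\tag{2}$$
Fairness is thus judged on realized error rates, as in the experiments of [1]. When $\Psi$ is the average, $R_N$ counts the expected extra misclassifications.

The minimax regret $R_N^*$ is the infimum, over algorithms satisfying (1), of the supremum of $R_N$ over task laws. Throughout, $\ell=3\log(4KMn)$, and $c,C$ denote positive absolute constants unless stated otherwise.

## III. Learning Fair Policies using Audit-Mix

### A. Audit Complexity

Let $\varepsilon$ be uniform on $\{-1,1\}^K$, and let $\circ$ denote the coordinatewise product. Define
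$$\Psi_s(e)=\mathbb E\,\Psi(e+s\circ\varepsilon),\qquad c_t(s)=\frac1{\rho Kt}\sum_{k=1}^K\frac1{s_k^2}.\tag{3}$$
Estimating $b_k$ to precision $s_k$ takes about $s_k^{-2}$ audits. So $c_t(s)$ is the share of a $t$-slot budget that these audits may use, and $\Psi_s$ accounts for the uncertainty that remains.

**Definition 3 (Audit Complexity).** *The audited value and the audit complexity at $e$ are*
$$U_t(e)=\min_{s\in(0,1]^K}\{c_t(s)+\Psi_s(e)\},\qquad \Delta_n(e)=U_n(e)-\Psi(e).\tag{4}$$

The function $\Psi_s(e)$ is jointly convex in $(e,s)$ and 2-Lipschitz in each argument. It is even in each $s_k$, hence nondecreasing in $s_k\ge0$. In particular, $\Psi_s\ge\Psi$. It follows that $U_t$ is convex and 2-Lipschitz.

### B. The Algorithm

Gains and costs are observed on offloaded tasks, so a known function of the gains can be optimized without audits.

**Lemma 1 (Learning the Gains).** *Let $f$ be convex and 2-Lipschitz in the sup norm, and let $\tau\le n$. There is a routine that plays policies $p_1,\dots,p_\tau$, with average $\bar p$, and returns a vector $\hat g$ such that*
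$$\mathbb E f(\hat g)\le\min_{x(\pi)\le\rho}f(g(\pi))+\frac\beta\tau,\qquad \mathbb E\|\hat g-g(\bar p)\|_\infty\le\frac\beta\tau,\qquad \mathbb E\sum_{t=1}^\tau(x(p_t)-\rho)_+\le\beta,$$
*where $\beta=C\ell^2(\sqrt n+M)$.*

The routine and its analysis are in Appendix A.

Audits supply an estimate $\hat b=b+h$ of the missing baseline. If we optimize against $\hat b$, we obtain an estimated error vector $\hat e$ whose true value is about $\hat e-h$. The difficulty is that $\hat e$ depends on $h$. The optimizer may select exactly the point where this noise does the most damage, and $\Psi_s$ does not bound that damage.

We therefore average the new policy with an earlier one, whose error vector $e$ was fixed before the audits. By convexity,
$$\Psi\big(\tfrac12e+\tfrac12(\hat e-h)\big)\le\tfrac12\Psi(e-h)+\tfrac12\Psi(\hat e).\tag{5}$$
The noise now acts on $e$, which is independent of it. Repeating this step with fresh audits contracts the optimality gap geometrically. The same device lets us plan the next audits at the known point $\hat e$.

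---

**Algorithm 1: Audit-Mix**

**Input:** $\Psi$, $n$, $\rho$, thresholds.

Set $\tau_1=8$ and $\tau_{j+1}=\lfloor5\tau_j/4\rfloor$. Let $J\ge0$ be maximal with $2\sum_{j\le J}\tau_j\le n$. Let $\pi_1$ never offload, and set $s_1=\mathbf 1$.

**for** $j=1,\dots,J$ **do**

1. *Audit ($\tau_j$ slots).* Follow $\pi_j$. Upload the first $m_{j,k}=\min\{\tau_j,\lceil32\ell/s_{j,k}^2\rceil\}$ tasks of each client $k$, treating those that $\pi_j$ would keep as audits. Let $\hat b_k$ be the fraction of local errors among these $m_{j,k}$ tasks.
2. *Learn ($\tau_j$ slots).* Run Lemma 1 with $f(g)=U_{\tau_{j+1}}(\hat b-g)$, obtaining $\bar p$ and $\hat g$.
3. *Mix.* Set $\pi_{j+1}=(\pi_j+\bar p)/2$.
4. *Plan.* Let $s_{j+1}$ attain the minimum that defines $U_{\tau_{j+1}}(\hat b-\hat g)$.

Follow $\pi_{J+1}$ in the remaining slots.

*Budget guard.* A slot is idle if the unspent budget, including that slot's allowance, is below $K$. Nothing is uploaded in an idle slot, and the schedule above pauses.

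---

**Theorem 1 (Regret of Audit-Mix).** *For every criterion and every task law, Audit-Mix satisfies (1), and*
$$R_N\le C\ell^2N\,\Gamma+\frac{C\ell^4}{\rho}\big(\sqrt{KN}+KM\big),\qquad \Gamma=\min_{e\in\mathcal E}U_n(e)-V.\tag{6}$$
*In particular, $\Gamma\le\Delta_n(e^*)$ for any minimizer $e^*$ of $\Psi$ on $\mathcal E$.*

The proof is in Appendix B.

The algorithm does not need to know $\Gamma$. For example, suppose $\Psi$ is affine within sup-distance $\eta\le1$ of $e^*$. Then $N\Gamma\le K/(\rho\eta^2)$, however irregular $\Psi$ is elsewhere.

### C. Optimality

**Theorem 2 (Lower Bound).** *Let $\Psi$ be a shift-equivariant criterion and let $a\in[\frac14,\frac34]^K$. Let $w$ be a probability vector with $w_k\le1/(16\rho K)$ for all $k$. Put*
$$D(e)=\Psi(e)-\Psi(a)-\langle w,e-a\rangle .$$
*Then, with $\kappa=1/320000$,*
$$R_N^*\ge N\inf_{e\in\mathbb R^K,\ s\in(0,1]^K}\big\{\kappa\,c_n(s)+\mathbb E\,D(e+s\circ\varepsilon)\big\}-C\Big(\sqrt{KN}+\frac{K\log 2N}{\rho}\Big).\tag{7}$$

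The proof is in Appendix C. It uses only two score values, and the lower score is the less accurate one. In general the upload cost depends on the score. When $w$ is uniform and $\rho=1/16$, every upload costs one.

**Theorem 3 (Minimax Characterization).** *Let $\Psi$ be a nondecreasing, shift-equivariant criterion. Suppose that raising one coordinate by $t$ raises $\Psi$ by at most $Bt/K$, which always holds with $B=K$. If $\rho\le1/(16B)$ and $M\le\sqrt n$, then*
$$cN\sup_{a\in[\frac14,\frac34]^K}\Delta_n(a)-\frac{C\ell}{\rho}\sqrt{KN}\ \le\ R_N^*\ \le\ C\ell^2N\sup_{a\in[0,1]^K}\Delta_n(a)+\frac{C\ell^4}{\rho}\sqrt{KN}.$$

*Proof.* The upper bound follows from Theorem 1.

For the lower bound, let $U^\kappa(e)=\min_s\{\kappa c_n(s)+\Psi_s(e)\}$. This function is convex, nondecreasing and shift-equivariant, and it inherits the bound $B/K$ on each coordinate. So any subgradient $w$ of $U^\kappa$ at $a$ is a probability vector with $w_k\le B/K\le1/(16\rho K)$.

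For this $w$, the point $a$ minimizes $U^\kappa(e)-\langle w,e\rangle$. The infimum in (7) therefore equals $U^\kappa(a)-\Psi(a)$, which is at least $\kappa\Delta_n(a)$. ∎

Theorem 3 assumes no symmetry or smoothness, and its constants do not depend on $K$ or $\Psi$.

## IV. Fairness-Accuracy Tradeoffs

### A. Smooth Criteria and Corners

**Corollary 1.** *Fix $K$, a budget $\rho\le1/(16K)$, and a nondecreasing, shift-equivariant criterion. Let $M\le\sqrt n$.*

- *If $\Psi$ has a Lipschitz gradient, then $R_N^*=\tilde O(\sqrt N)$.*
- *If $\Psi$ is not differentiable at some point of $[\frac14,\frac34]^K$, then $R_N^*=\tilde\Theta(N^{2/3})$.*

*Proof.* We always have $\Psi_{\delta\mathbf 1}-\Psi\le2\delta$. With a Lipschitz gradient, this difference is $O(\delta^2)$. Optimizing $\delta$ in (4) gives both upper bounds.

If a convex function is not differentiable at $a$, its one-sided partial derivatives differ in some coordinate $k$. Then $\Psi_s(a)-\Psi(a)\ge\eta s_k$ for some $\eta>0$ and all $s$. Hence $\Delta_n(a)=\Omega(N^{-1/3})$, and Theorem 3 applies. ∎

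### B. Standard Criteria

Write $\bar e$ and $\operatorname{sd}(e)$ for the mean and standard deviation of the coordinates of $e$.

**Corollary 2.** *Fix $\rho\le1/24$, and let $K\ge2$ and $M\le\sqrt n$. For each row below,*
$$c\,\Lambda-C\ell\sqrt{KN}\le R_N^*\le C\ell^4\big(\Lambda+\sqrt{KN}\big),$$
*where $c$ and $C$ depend only on $\rho$.*

| Criterion | $\Psi(e)$ | $\Lambda$ |
|---|---|---|
| Worst client | $\max_ke_k$ | $K^{1/3}N^{2/3}$ |
| Worst of $G\ge2$ equal groups | largest group mean | $G^{1/3}N^{2/3}$ |
| Gini | $K^{-2}\sum_{i,k}\max(e_i,e_k)$ | $K^{1/3}N^{2/3}$ |
| Exponential, $\alpha>0$ | $\alpha^{-1}\log\big(K^{-1}\sum_k\exp(\alpha e_k)\big)$ | $\min\{\sqrt{\alpha KN},\,K^{1/3}N^{2/3}\}$ |
| Dispersion above $\sigma\in(0,\frac14]$, with $K\ge4$ even | $\bar e+(\operatorname{sd}(e)-\sigma)_+$ | $N^{2/3}+\min\{\sqrt{KN/\sigma},\,K^{1/3}N^{2/3}\}$ |

The proof is in Appendix D.

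The exponential criterion moves from the average to the worst client as $\alpha$ grows. Its learning cost grows like $\sqrt\alpha$ and saturates when $\alpha$ reaches order $n^{1/3}$.

The last row concerns the quantity behind the Jain index used in [1]. For the accuracies $1-e_k$, that index equals $1/(1+\operatorname{sd}(e)^2/(1-\bar e)^2)$. With a fixed positive tolerance, the $N^{2/3}$ term carries no factor of $K$. The criterion has a corner in only one direction, and audits from all clients can be pooled to estimate that direction. The factor $K^{1/3}$ returns as the tolerance shrinks to zero.

## V. Conclusion

Fair offloading requires paying to observe errors that the system would otherwise leave alone. We have described this cost by one explicit quantity, attained it with an algorithm that respects the budget at all times, and bounded it from below for adaptive algorithms.

Some gaps remain. The suprema in Theorem 3 range over different cubes, so the two bounds can differ for criteria whose main curvature appears only when error rates are more than $1/2$ apart. We have not optimized the logarithms or the dependence of the additive term on $\rho$. Audit-Mix is centralized and solves a convex program in every learning slot. A distributed version and nonstationary tasks are left open.

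## Appendix

### A. Proof of Lemma 1

*The routine.* Call $[\theta_{i-1},\theta_i)$ bin $i$. Each prefix $\{1,\dots,i\}$ is a disjoint union of dyadic blocks of bins, with at most one block of each length. There are at most $2M$ blocks and $O(\ell)$ lengths.

Suppose client $k$ uses threshold $i$. For each block $I$ in the decomposition of $\{1,\dots,i\}$, it records $Y\mathbb I\{Z\in I\}$ and $X\mathbb I\{Z\in I\}$. Both are observed. The threshold is drawn before the task is seen, so each record is an i.i.d. sequence.

For a record with $T\ge1$ samples and empirical mean $\hat\mu$, take as confidence interval the convex hull of
$$\big\{\mu'\in[0,1]:|\hat\mu-\mu'|\le\sqrt{2\mu'\ell/T}+\ell/T\big\}.$$
For $T=0$ take $[0,1]$. Add the intervals over the blocks of each prefix, and cap the endpoints at one. This gives an interval $[g^-_{k,i},g^+_{k,i}]$ for the gain of threshold $i$ and an interval $[x^-_{k,i},x^+_{k,i}]$ for its cost.

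In slot $t$, choose a policy $p_t$ and a vector $g_t$ that minimize $f(g_t)$ subject to
$$\sum_ip_{t,k}(i)g^-_{k,i}\le g_{t,k}\le\sum_ip_{t,k}(i)g^+_{k,i}\quad\text{for all }k,\qquad\frac1K\sum_{k,i}p_{t,k}(i)x^-_{k,i}\le\rho .$$
Never offloading is always feasible. Return $\hat g=\tau^{-1}\sum_tg_t$.

*Confidence.* By Bernstein's inequality and a union bound, all intervals contain their true means except with probability $8KMn\exp(-\ell)$. On this event, every budget-feasible policy, paired with its true gains, is feasible for every program. By convexity, $f(\hat g)$ is then at most the minimum in the lemma.

*Widths.* Let $\mu$ be a true mean, $\mu'$ a point of its confidence set, and $d=|\mu-\mu'|$. Since $\sqrt{\mu'}\le\sqrt\mu+\sqrt d$,
$$d\le2\sqrt{2\mu\ell/T}+\sqrt{2\ell d/T}+2\ell/T,$$
and therefore $d\le6\sqrt{\mu\ell/T}+6\ell/T$.

Fix a client, one of the two recorded quantities, and a block length. If block $I$ has mean $\mu_I$ and is used $u_I$ times, then $\sum_I\mu_I\le1$ and $\sum_Iu_I\le\tau$. By Cauchy–Schwarz,
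$$\sum_I\sum_{T=1}^{u_I}\sqrt{\mu_I/T}\le2\sum_I\sqrt{\mu_Iu_I}\le2\sqrt\tau .$$
The terms $\ell/T$ and the first uses of the blocks contribute $O(M\ell^2)$ in total. So for each client, the widths of the gain and cost intervals actually used sum to $O(\ell^2(\sqrt\tau+M))$.

Each width is at most one. By the Azuma–Hoeffding inequality, the same bound holds for the widths averaged under $p_{t,k}$, for all clients, except with probability $2K\exp(-\ell)$.

The averaged gain width bounds $|g_{t,k}-g_k(p_t)|$. The averaged cost widths, averaged again over $k$, bound $(x(p_t)-\rho)_+$. The exceptional events have total probability at most $n^{-2}$. On them, each of the three errors is $O(1)$ per slot. Taking expectations proves the lemma. ∎

### B. Proof of Theorem 1

A slot costs at most $K$, so the guard enforces (1). For $n<16$ the regret bound is trivial, so assume $n\ge16$. Then $J=O(\ell)$, $\tau_{J+1}\le n$, and fewer than $2\tau_{J+1}$ slots remain after round $J$.

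Whether a slot is idle depends only on the past, so the tasks in non-idle slots are i.i.d. Extend this sequence to $n$ slots, and call the resulting execution the *planned run*. Steps 1–4 concern the planned run.

Write $e_j=e(\pi_j)$ and $v_j=(x(\pi_j)-\rho)_+$. Within round $j$, write $h=\hat b-b$ and $\hat e=\hat b-\hat g$.

**Step 1: near-feasibility.** By Lemma 1 and convexity,
$$\tau_{j+1}\mathbb Ev_{j+1}\le\tfrac58(\tau_j\mathbb Ev_j+\beta).$$
Since $v_1=0$, this gives
$$\tau_j\mathbb Ev_j\le2\beta.\tag{8}$$
Mixing $\pi_j$ with the policy that never offloads gives a point $e_j'\in\mathcal E$ with
$$\|e_j'-e_j\|_\infty\le v_j/\rho,\qquad\text{and hence}\qquad\Psi(e_j)\ge V-2v_j/\rho.\tag{9}$$

**Step 2: audit noise.** Condition on the history before round $j$, which fixes $e_j$ and $s_j$. We claim that for $|\lambda|\le2$,
$$\mathbb E\,\Psi(e_j+\lambda h)\le\Psi_{s_j/2}(e_j)+C\sqrt{\ell/\tau_j}.\tag{10}$$

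The coordinates of $h$ are independent and centered. Let $h'$ be an independent copy, and put $u_k=|\lambda(h_k-h_k')|\le2$. By Jensen's inequality and symmetry,
$$\mathbb E\,\Psi(e_j+\lambda h)\le\mathbb E\,\Psi(e_j+\lambda(h-h'))=\mathbb E\,\Psi_u(e_j).$$
By Hoeffding's inequality, except with probability $2K\exp(-\ell)$, every $k$ satisfies
$$u_k\le2\sqrt{2\ell/m_{j,k}}\le\max\big\{s_{j,k}/2,\ 2\sqrt{2\ell/\tau_j}\big\}.$$
Since $\Psi_u$ is nondecreasing and 2-Lipschitz in $u$, (10) follows.

**Step 3: contraction.** Define the potential
$$\Theta_j=\tfrac12c_{\tau_j}(s_j)+\Psi_{s_j/2}(e_j).$$
The mixing rule gives the identity
$$e_{j+1}+\tfrac12s_{j+1}\circ\varepsilon=\tfrac12(e_j-h)+\tfrac12(\hat e+s_{j+1}\circ\varepsilon)+\tfrac12(\hat g-g(\bar p)).$$
Apply $\Psi$ and average over $\varepsilon$. Convexity and the choice of $s_{j+1}$ yield
$$\Theta_{j+1}\le\tfrac12\Psi(e_j-h)+\tfrac12U_{\tau_{j+1}}(\hat e)+\|\hat g-g(\bar p)\|_\infty.\tag{11}$$

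Choose $e^\circ\in\mathcal E$ and $s^\circ$ with $c_n(s^\circ)+\Psi_{s^\circ}(e^\circ)=V+\Gamma$. Because $\Psi_{s^\circ}(e^\circ)\ge V$, we have
$$c_n(s^\circ)\le\Gamma,\qquad\Psi_{s^\circ}(e^\circ)\le V+\Gamma .$$
Using the precision vector $s^\circ/2$ in (4), and then convexity,
$$\begin{aligned}U_{\tau_{j+1}}\big(\tfrac12(e^\circ+e_j)+h\big)&\le4c_{\tau_{j+1}}(s^\circ)+\tfrac12\Psi_{s^\circ}(e^\circ)+\tfrac12\Psi(e_j+2h)\\&\le\tfrac12V+\tfrac12\Psi(e_j+2h)+5n\Gamma/\tau_{j+1}.\end{aligned}$$

The point $\frac12(e^\circ+e_j')$ belongs to $\mathcal E$. Apply Lemma 1, conditionally on the history up to the end of the audits, with this point as comparator. By (9),
$$\mathbb E\,U_{\tau_{j+1}}(\hat e)\le\tfrac12V+\tfrac12\mathbb E\,\Psi(e_j+2h)+\frac{5n\Gamma}{\tau_{j+1}}+\frac{\mathbb Ev_j}{\rho}+\frac\beta{\tau_j}.\tag{12}$$

Insert (12) into (11). Then use (8), (10), Lemma 1 and $\Psi_{s_j/2}(e_j)\le\Theta_j$ to get
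$$\mathbb E\Theta_{j+1}-V\le\tfrac34(\mathbb E\Theta_j-V)+\frac{3n\Gamma}{\tau_{j+1}}+\frac{C\beta}{\rho\tau_j}.$$
Put $Q=n\Gamma+\beta/\rho$. We have $\frac34\tau_{j+1}\le\frac{15}{16}\tau_j$ and $\tau_1(\Theta_1-V)\le C/\rho$. Induction therefore gives
$$\tau_j(\mathbb E\Theta_j-V)\le CQ\qquad(j\le J+1).\tag{13}$$

Since $\Theta_j\ge\frac12c_{\tau_j}(s_j)+\Psi(e_j)$, inequalities (8), (9) and (13) imply
$$\tau_j\big(\mathbb E\Psi(e_j)-V\big)\le CQ,\qquad\frac1{\rho K}\,\mathbb E\sum_km_{j,k}\le C\ell Q.\tag{14}$$
The second bound uses $m_{j,k}\le33\ell/s_{j,k}^2$.

**Step 4: errors of the planned run.** The average policy played in round $j$ is exactly $\pi_{j+1}$. Let $e^{\rm av}$ be the average of the error vectors of all $n$ policies played. Convexity and (14) give
$$n\big(\mathbb E\Psi(e^{\rm av})-V\big)\le C\ell Q.$$
Each client's realized error count differs from $n e^{\rm av}_k$ by a martingale with bounded increments. So the realized error vector is within $C\sqrt{\ell/n}$ of $e^{\rm av}$ in expected sup norm.

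**Step 5: the guard.** Let $S$ be the maximum, over $0\le t\le n$, of the planned cost of the first $t$ slots minus $\rho Kt$. Three things contribute to $S$:

- the audits, bounded by (14);
- the excess expected costs of the policies played, bounded by Lemma 1 and (8);
- a cost martingale, whose expected maximum is at most $K\sqrt n$ by Doob's inequality.

Summing over the $O(\ell)$ rounds gives $\mathbb ES/(\rho K)\le C\ell^2Q$.

Suppose the actual run has $i\ge1$ idle slots, and the last of them follows $t$ non-idle slots. Then the cost of those $t$ slots exceeds $\rho K(t+i)-K$, so $i\le(K+S)/(\rho K)$.

The actual run replaces the last $i$ planned slots by idle ones. This changes each client's error count by at most $i$. Together with Step 4,
$$n\big(\mathbb E\Psi(F)-V\big)\le C\ell^2Q .$$
Multiplying by $K$ proves (6). ∎

### C. Proof of Theorem 2

The function $D$ is convex and 3-Lipschitz. The infimum in (7) is at most $3+1/(\rho n)$, and $R_N^*\ge-2N$. So (7) is trivial, for large enough $C$, when $n<32\log N$. Assume $n\ge32\log N$.

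**The instances.** Each task has a low score with probability $1/8$ and a high score otherwise, and $\theta_1$ separates the two. For client $k$:

- a low-score task is always locally wrong and costs $16\rho Kw_k\le1$;
- a high-score task is locally wrong with probability $q_k$ and costs one.

Let $\Phi$ be the standard normal distribution function. Put
$$q_k^0=\frac{16a_k-1}{14}\in\Big[\frac3{14},\frac{11}{14}\Big],\qquad\vartheta_k^0=\Phi^{-1}(q_k^0),\qquad m_0=512\log2N .$$
Note that $|\vartheta_k^0|\le0.8$. Draw $\vartheta_k\sim\mathcal N(\vartheta_k^0,1/m_0)$ independently, and set $q_k=\Phi(\vartheta_k)$. Then
$$b_k=a_k+\tfrac1{16}+\delta_k,\qquad\delta_k=\tfrac78(q_k-q_k^0).$$

With probability at least $1-1/n$, all clients satisfy $|\vartheta_k-\vartheta_k^0|\le1/16$. On this *typical* event, $|\delta_k|\le1/32$ and $q_k\le7/8$. We bound the regret of an arbitrary algorithm averaged over this prior.

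**The benchmark.** Let $t=\langle w,\delta\rangle$. On the typical event, $z_k=\frac1{16}+\delta_k-t$ lies in $[0,\frac18]$. Offload the low-score tasks of client $k$ with probability $8z_k$. This costs $16\rho\langle w,z\rangle=\rho$ per task and gives the error vector $a+t\mathbf 1$. Off the typical event, $V\le\Psi(a)+t+3$. By shift-equivariance,
$$\mathbb EV\le\Psi(a)+\mathbb Et+3/n.\tag{15}$$

**The price of information.** Let $O_k$ and $H_k$ count the uploaded low-score and high-score tasks of client $k$, and let $H=\sum_kH_k$. The budget implies
$$\frac1n\sum_kw_kO_k\le\frac1{16}-\frac H{16\rho N}.$$

High-score uploads correct at most $\mathbb E[q_kH_k]$ errors of client $k$ in expectation. Since $w_k/n\le1/(16\rho N)$,
$$\frac1n\sum_kw_k\mathbb E[q_kH_k]\le\frac78\cdot\frac{\mathbb EH}{16\rho N}+\frac1n .$$
Subtracting both corrections from $\mathbb E\langle w,b\rangle$ gives
$$\mathbb E\langle w,F-a\rangle\ge\mathbb Et+\frac{\mathbb EH}{128\rho N}-\frac1n .$$
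With (15), this yields
$$\mathbb E[\Psi(F)-V]\ge\mathbb ED(F)+\frac{\mathbb EH}{128\rho N}-\frac4n.\tag{16}$$

**The remaining uncertainty.** Generate each high-score label as $Y=\mathbb I\{\vartheta_k+\xi>0\}$, where $\xi$ is a fresh standard normal. Let $\mathcal H$ consist of the algorithm's final history together with the values $\vartheta_k+\xi$ of all uploaded high-score tasks.

Upload decisions depend only on what has been observed and on independent randomness. So they contribute no factor involving $\vartheta$ to the likelihood. Given $\mathcal H$, the $\vartheta_k$ are therefore independent normals, with means $\mu_k$ and standard deviations
$$r_k=(m_0+H_k)^{-1/2}\le1/16 .$$

By Jensen's inequality, $\mu_k-\vartheta_k^0$ obeys the same sub-Gaussian tail bound as $\vartheta_k-\vartheta_k^0$. Combining this with Hoeffding's inequality, the following hold for all $k$ except with probability $2/n$:

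- $|\mu_k|\le1$;
- client $k$ receives at least $3n/4$ high-score tasks.

Call such a history *regular*.

Let $\varepsilon_k$ be the sign of $\vartheta_k-\mu_k$. Given $\mathcal H$, these signs are independent and uniform, and
$$\mathbb E[q_k\mid\mathcal H,\varepsilon]=\mathbb E[q_k\mid\mathcal H]+d_k\varepsilon_k,\qquad d_k=\tfrac12\mathbb E_\xi\big[\Phi(\mu_k+r_k|\xi|)-\Phi(\mu_k-r_k|\xi|)\big].$$
On a regular history,
$$d_k\ge r_k\,\Phi'(2)\,\mathbb E\big[|\xi|\,\mathbb I\{|\xi|\le16\}\big]\ge r_k/25 .$$

Let $nf_k$ be the number of high-score tasks of client $k$ that were not uploaded. Given $\mathcal H$ and $\vartheta$, each of them is wrong with probability $q_k$. All other final errors are determined by $\mathcal H$. Thus
$$\mathbb E[F\mid\mathcal H,\varepsilon]=e+f\circ d\circ\varepsilon$$
for some $\mathcal H$-measurable vector $e$.

Set $s_k=r_k/50$. On a regular history there are two cases:

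- If $f_k\ge1/2$, then $f_kd_k\ge s_k$.
- Otherwise $H_k\ge n/4$, so $s_k\le1/(25\sqrt n)$.

The map $u\mapsto\mathbb E_\varepsilon D(e+u\circ\varepsilon)$ is nondecreasing and 3-Lipschitz on $u\ge0$. Jensen's inequality therefore gives
$$\mathbb ED(F)\ge\mathbb E\big[\mathbb E_\varepsilon D(e+s\circ\varepsilon)\big]-\frac3{25\sqrt n}-\frac6n,\tag{17}$$
where the last term covers irregular histories.

Finally, $H_k=s_k^{-2}/2500-m_0$, so
$$\frac H{128\rho N}=\kappa\,c_n(s)-\frac{4\log2N}{\rho n}.\tag{18}$$
Insert (17) and (18) into (16). For each history, bound $\kappa c_n(s)+\mathbb E_\varepsilon D(e+s\circ\varepsilon)$ by its infimum. Multiplying by $N$ gives (7). ∎

### D. Proof of Corollary 2

Put $A=1/(\rho n)$. For the upper bounds, use Theorem 1 with
$$\Delta_n(a)\le\inf_{0<\delta\le1}\big\{A/\delta^2+\Psi_{\delta\mathbf 1}(a)-\Psi(a)\big\}.\tag{19}$$
In each estimate below, the restriction $\delta\le1$ adds at most $A$. This is absorbed by the additive term.

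In the first four rows, $\Psi(0)=0$ and $\Psi$ is invariant under a transitive group of permutations of the clients. Apply Theorem 2 with $a=\frac12\mathbf 1$ and uniform $w$. The expression inside the infimum is jointly convex and invariant under that group. By averaging, we may take both $e$ and $s$ to be constant vectors. The infimum then equals
$$\inf_{0<\delta\le1}\big\{\kappa A/\delta^2+\mathbb E\Psi(\delta\varepsilon)\big\}.\tag{20}$$

**Worst client, worst group and Gini.** These criteria are positively homogeneous and subadditive. Let $r=\mathbb E\Psi(\varepsilon)$. Then $\Psi_{\delta\mathbf 1}(a)-\Psi(a)\le r\delta$, with equality at $a=0$. So (19) and (20) both give the order $r^{2/3}A^{1/3}$.

For the worst client, $r=1-2^{1-K}$. For Gini, $r=\frac12(1-1/K)$. For $G$ groups, Khintchine's inequality applied to two groups and the sub-Gaussian maximal inequality give
$$\tfrac12\sqrt{G/K}\le r\le\sqrt{2G\log G/K}.$$

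**Exponential.** Jensen's inequality gives
$$\Psi_{\delta\mathbf 1}(a)-\Psi(a)\le\alpha^{-1}\log\cosh(\alpha\delta).$$
For the reverse bound, write the mean over clients as an average of means over pairs. Concavity of the logarithm gives
$$\mathbb E\Psi(\delta\varepsilon)\ge\tfrac12\alpha^{-1}\log\cosh(\alpha\delta).$$
Both sides have order $\min\{\alpha\delta^2,\delta\}$. So (19) and (20) give the order $\min\{\sqrt{\alpha A},A^{1/3}\}$.

**Dispersion, upper bound.** Let $S=\operatorname{sd}(a)$ and $\zeta=\langle a-\bar a\mathbf 1,\varepsilon\rangle/(KS)$, with $\zeta=0$ if $S=0$. Then $\mathbb E\zeta^2\le1/K$, and
$$\operatorname{sd}(a+\delta\varepsilon)^2\le(S+\delta|\zeta|)^2+\delta^2 .$$
For every $y\ge0$,
$$\big(\sqrt{y^2+\delta^2}-\sigma\big)_+\le(y-\sigma)_++\sqrt{\sigma^2+\delta^2}-\sigma .$$
Hence
$$\Psi_{\delta\mathbf 1}(a)-\Psi(a)\le\omega(\delta):=\delta/\sqrt K+\min\{\delta^2/\sigma,\delta\}.$$

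**Dispersion, lower bound.** Let $u$ equal $1$ on half of the clients and $-1$ on the rest. Take $a=\frac12\mathbf 1+\sigma u$ and $w=(\mathbf 1+u/2)/K$. These are admissible in Theorem 2 because $\sigma\le1/4$ and $\rho\le1/24$.

Let $p(e)=\langle u,e\rangle/K$, and define $q(e)\ge0$ by $\operatorname{sd}(e)^2=p(e)^2+q(e)^2$. Then
$$2D(e)=|\operatorname{sd}(e)-\sigma|+\operatorname{sd}(e)-p(e).$$
This is at least $|p(e)-\sigma|$. It is also at least $\min\{q(e)/2,\ q(e)^2/(4\sigma)\}$, as one sees by separating the cases $\operatorname{sd}(e)\ge2\sigma$ and $\operatorname{sd}(e)<2\sigma$.

By convexity and symmetry, we may take $e$ and $s$ in (7) to be constant on each half. Let $\delta$ be the smaller of the two values of $s$. Then $c_n(s)\ge A/(2\delta^2)$, and lowering $s$ to $\delta\mathbf 1$ does not increase $\mathbb ED(e+s\circ\varepsilon)$.

Symmetry and Khintchine's inequality give
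$$\mathbb E|p(e+\delta\varepsilon)-\sigma|\ge\delta/\sqrt{2K}.$$
Also, $q(e+\delta\varepsilon)=\delta q(\varepsilon)$. The variable $q(\varepsilon)^2$ lies in $[0,1]$ and has mean $1-2/K\ge1/2$, so $q(\varepsilon)\ge1/2$ with probability at least $1/3$. It follows that $\mathbb ED(e+\delta\varepsilon)\ge c\,\omega(\delta)$.

Both bounds thus reduce to minimizing $A/\delta^2+\omega(\delta)$. The minimum has order
$$(A/K)^{1/3}+\min\{\sqrt{A/\sigma},\,A^{1/3}\}.$$
Multiplying by $N$ gives the last row. ∎
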